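\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\tJ}{\tilde{J}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\hds}{\widehat{\sigma'}}
\newcommand{\ff}{\mathrm{ff}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\title{Why Does the Tangent Kernel of a Deep Residual Network Concentrate? --- A Forward-Mode Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Wang, Tao and Zhao proved that the neural tangent kernel (NTK) of a wide residual network concentrates around an explicit kernel, and that this kernel stays informative at large depth while its feedforward counterpart degenerates. Much of their proof deals with the dependence between the forward and backward passes. We give a proof with no backward pass. A matrix and its transpose send standard Gaussian vectors to vectors whose norms have the same law, so the NTK can be read off from one random parameter perturbation, propagated forward. Bernstein's inequality and Gronwall's lemma then suffice. The argument also removes the factor $L^{2-2\gamma}$ from the required width, leaving a logarithmic dependence on the depth $L$. We add short proofs of both large-depth limits, and show that the residual rate, as originally stated, needs a correction at antipodal inputs.
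\end{abstract}

\section{Introduction}

Skip connections allow Residual Networks (ResNets, \cite{he}) to work well at depths where Feedforward Networks (FFNets) do not. Huang, Wang, Tao and Zhao \cite{huang} examined this gap through the neural tangent kernel (NTK, \cite{jacot}). Their account rests on three theorems. The central one, Theorem~4 of \cite{huang}, states that the random NTK of an $L$-layer ResNet with branch scaling $L^{-\gamma}$ is close to a deterministic kernel once the width is of order $\epsilon^{-4}L^{2-2\gamma}\log(L/\delta)$. Their Theorems~5 and~6 then send the depth to infinity. The normalized FFNet kernel tends to $1/4$ off the diagonal, whereas the ResNet kernel with $\gamma=1$ tends to the kernel of a single block.

The obstacle in the first theorem is that backpropagation reuses the weights of the forward pass. One line of work meets this obstacle directly. Arora et al.\ \cite{arora} condition on the forward pass and split each weight matrix into a revealed part and a fresh part. The proof in \cite{huang} adapts this to ResNets. It takes a separate theorem for the forward pass, a reverse induction, spectral norm bounds, the Hanson--Wright inequality and eight lemmas. Tensor programs justify gradient independence for general architectures at fixed depth \cite{yang}, and their backward passes have recently been given quantitative limits \cite{qtp}. An approximate gradient independence for FFNets of finite width is proved in \cite{tgconc}. The original induction of \cite{jacot} does run forward, but it sends the widths to infinity one at a time and gives no finite-width bound.

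A second line of work concerns the deterministic kernels. Hayou, Doucet and Rousseau \cite{hdr} found the exact rate $\log(L)/L$ for FFNets. Terj\'ek and Gonz\'alez-S\'anchez \cite{tgspec} obtained finer estimates by comparing the NTK with an inverse cosine distance. Belfer et al.\ \cite{belfer} extended the ResNet limit to $1/2<\gamma\le1$.

We reprove all three theorems, and our main simplification is in the first. Let $J$ and $\tJ$ be the Jacobians of the last hidden layer with respect to the parameters, at two inputs. The NTK is determined by the two norms $\|(J\pm\tJ)^\top v\|$, where $v$ is the Gaussian output vector. Each has \emph{exactly} the law of $\|(J\pm\tJ)\xi\|$, where $\xi$ is a Gaussian direction in parameter space. The vectors $J\xi$ and $\tJ\xi$ are computed alongside the forward pass, so each weight matrix acts only on vectors independent of it. No gradient independence has to be proved. What remains is a law of large numbers for one $4\times4$ Gram matrix.

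The closest earlier idea that we know is the forward--backward duality of Littwin, Galanti and Wolf \cite{littwin}. They use path expansions to relate the first two moments of diagonal NTK entries to the outputs of reduced networks. We use an identity of laws, which also transfers tail bounds and reaches off-diagonal entries. Probing a matrix with random vectors is standard in trace estimation \cite{hutch}, and forward-mode differentiation is used to compute NTKs and estimate their traces \cite{novak,hazelden}. Depth-uniform control of the forward covariance of a ResNet appears in \cite{hayouyang}. For the FFNet limit we pass to the reciprocal angle, a classical device for slowly converging iterations that is close to the substitution in \cite{tgspec}. We then finish with a single convex combination.

\medskip
\noindent{\bf Notations}: We write $\sigma(z)=\sqrt2\max(0,z)$ and $\sigma'(z)=\sqrt2\,\mathbb{I}_{\{z\ge0\}}$, both applied entrywise. The entrywise product is $\odot$, the Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and the largest absolute entry is $\|\cdot\|_{\max}$. The inputs $x,\tx$ are unit vectors in $\RR^D$, and a tilde marks a quantity computed at $\tx$. The width is $m$ and the depth is $L$. The constants $c,C>0$, and those in $\cO(\cdot)$, are absolute unless stated otherwise and may change between occurrences. For matrices, $\cO(\cdot)$ is meant entrywise.

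\section{Background}

We recall the two architectures of \cite{huang} and the Gaussian integrals attached to them. All weights are independent standard Gaussians.

\medskip
\noindent{\bf Feedforward Networks}. The FFNet is given by $x_0=x$, $x_\ell=m^{-1/2}\sigma(W_\ell x_{\ell-1})$ and $f=v^\top x_L$. The matrices $W_\ell$ are trained.

\medskip
\noindent{\bf Residual Networks}. The ResNet is given by
\begin{equation}\label{eq:resnet}
x_0=\frac{Ax}{\sqrt m},\qquad x_\ell=x_{\ell-1}+\frac{\alpha}{m}V_\ell\,\sigma(W_\ell x_{\ell-1}),\qquad f=v^\top x_L,
\end{equation}
with $A\in\RR^{m\times D}$ and $W_\ell,V_\ell\in\RR^{m\times m}$. The trained parameters are $\theta=(W_\ell,V_\ell)_{\ell\le L}$. Derivatives are given by the chain rule with the above $\sigma'$; almost surely no preactivation is zero. We assume only that
\[
0<\kappa:=\alpha\sqrt L\le1 .
\]
This covers the scalings $\alpha=L^{-\gamma}$, $\gamma\in[1/2,1]$, of \cite{huang}.

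\medskip
\noindent{\bf Dual Kernels}. Let $g$ be a standard Gaussian vector, and let $a,b$ be nonzero vectors at angle $\varphi\in[0,\pi]$. By \cite{cho,daniely},
\begin{align*}
k(a,b)&:=\EE\,\sigma(g^\top a)\sigma(g^\top b)=\|a\|\|b\|\,\hs(\cos\varphi),&\hs(\cos\varphi)&=\frac{\sin\varphi+(\pi-\varphi)\cos\varphi}{\pi},\\
p(a,b)&:=\EE\,\sigma'(g^\top a)\sigma'(g^\top b)=\hds(\cos\varphi),&\hds(\cos\varphi)&=1-\frac{\varphi}{\pi}.
\end{align*}
The derivative of $\hs$ is $\hds$, and $\hs(1)=1$. Hence $\hs$ is $1$-Lipschitz and
\begin{equation}\label{eq:mono}
\rho<\hs(\rho)<1\qquad\text{for }-1\le\rho<1 .
\end{equation}
To control $\hds$ we use, for $\rho=\cos\varphi$ and $\rho'=\cos\varphi'$ with $\varphi,\varphi'\in[0,\pi]$,
\begin{equation}\label{eq:arccos}
|\varphi-\varphi'|\le\pi\sqrt{|\rho-\rho'|},\qquad \sqrt{1-\rho^2}\,|\varphi-\varphi'|\le\pi|\rho-\rho'| .
\end{equation}
Indeed, $|\rho-\rho'|=2\sin\frac{\varphi+\varphi'}2\sin\frac{|\varphi-\varphi'|}2$. The second sine is at least $|\varphi-\varphi'|/\pi$. The first is at least the second, and by concavity it is also at least $\frac12\sin\varphi$.

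\section{Neural Tangent Kernels of Deep Networks}

The formulas of this section serve as definitions of the deterministic kernels. The main text explains each argument, and the appendices contain the complete proofs.

\subsection{Feedforward Networks}

Put $K^\ff_0=x^\top\tx$ and $K^\ff_{\ell+1}=\hs(K^\ff_\ell)$. The infinite-width NTK of the FFNet \cite{jacot,arora} is
\begin{equation}\label{eq:ffntk}
\Omega^\ff_L(x,\tx)=\sum_{\ell=0}^{L-1}K^\ff_\ell\prod_{i=\ell}^{L-1}\hds(K^\ff_i).
\end{equation}

\subsection{Residual Networks}

Define correlations $\rho_\ell\in[-1,1]$ by
\begin{equation}\label{eq:rho}
\rho_0=x^\top\tx,\qquad\rho_{\ell+1}=\frac{\rho_\ell+\alpha^2\hs(\rho_\ell)}{1+\alpha^2},
\end{equation}
and put
\[
K_\ell=(1+\alpha^2)^\ell\rho_\ell,\qquad k_\ell=(1+\alpha^2)^\ell\hs(\rho_\ell),\qquad p_\ell=\hds(\rho_\ell).
\]
Then $K_{\ell+1}=K_\ell+\alpha^2k_\ell$. Thus $K_\ell$ is the Gaussian process kernel of \cite{huang}, where $k_\ell$ and $p_\ell$ are written $\Gamma_\sigma(K_\ell)$ and $\Gamma_{\sigma'}(K_\ell)$. The kernel in their Proposition~4 is
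\begin{equation}\label{eq:resntk}
\Omega_L(x,\tx)=\alpha^2\sum_{\ell=0}^{L-1}(k_\ell+p_\ell K_\ell)\prod_{i=\ell+1}^{L-1}(1+\alpha^2p_i).
\end{equation}

\begin{theorem}\label{thm:ntk}
Let $0<\alpha\le L^{-1/2}$, $0<\epsilon<1/2$ and $0<\delta<1$, and fix unit vectors $x,\tx$. If
\[
m\ge C\epsilon^{-4}\log(2L/\delta),
\]
then with probability at least $1-\delta$ the ResNet \eqref{eq:resnet} satisfies
\[
\big|\langle\nabla_\theta f,\nabla_\theta\tf\rangle-\Omega_L(x,\tx)\big|\le2L\alpha^2\epsilon .
\]
\end{theorem}

This implies Theorem~4 of \cite{huang}, which draws the same conclusion from the stronger hypothesis $m\ge C\epsilon^{-4}L^{2-2\gamma}(\log(320(L^2+1)/\delta)+1)$. The following elementary fact replaces the analysis of the backward pass.

\begin{lem}\label{lem:dual}
Let $S$ be a random $m\times N$ matrix, and let $v\in\RR^m$ and $\xi\in\RR^N$ be standard Gaussian vectors independent of $S$. Then $\|S^\top v\|^2$ and $\|S\xi\|^2$ have the same law.
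\end{lem}
\begin{proof}
Condition on $S$, and let $s_i$ be its nonzero singular values. By rotation invariance, both variables have the law of $\sum_is_i^2g_i^2$ with independent standard Gaussians $g_i$.
\end{proof}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:ntk}]
Let $y_\ell$ be the derivative of $x_\ell$ in the direction $\xi/\kappa$. By Lemma~\ref{lem:dual} and polarization, it is enough to determine the inner products of $y_L$ and $\ty_L$. Each layer changes the Gram matrix of $(x_\ell,\tx_\ell,y_\ell,\ty_\ell)$ by an explicit drift plus a small noise. The drift reproduces the recursions for $K_\ell$ and $\Omega_L$, and Gronwall's lemma bounds the accumulated error. See Appendix~\ref{app:ntk}.
\end{proof}

\section{Deep Feedforward versus Residual Networks}

We now divide each kernel by its diagonal value and let the depth grow.

\subsection{The Limiting NTK of Feedforward Networks}

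Put $\overline\Omega{}^\ff_L=\Omega^\ff_L/L$.

\begin{theorem}\label{thm:ff}
For every $L$ we have $\overline\Omega{}^\ff_L(x,x)=1$, and for $x\ne\tx$,
\[
\Big|\overline\Omega{}^\ff_L(x,\tx)-\frac14\Big|\le\frac CL\Big(\log(2L)+\frac1{\|x-\tx\|}\Big).
\]
\end{theorem}

Since $\|x-\tx\|^2=2(1-x^\top\tx)$, this gives Theorem~5 of \cite{huang}, with the rate of \cite{hdr} in place of $\mathrm{polylog}(L)/L$.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:ff}]
Write $K^\ff_n=\cos\pi t_n$. Each layer increases $3/t_n$ by $1+\cO(t_n)$, so $3/t_n-n$ grows at most logarithmically. The error $\Omega^\ff_n-n/4$ is updated by averaging it with $\frac14(3/t_n-n)+\cO(1)$, so it obeys the same bound. See Appendix~\ref{app:ff}.
\end{proof}

\subsection{The Limiting NTK of Residual Networks}

Put $\overline\Omega_L=\Omega_L/(2L\alpha^2(1+\alpha^2)^{L-1})$. For a single block and any $\alpha$, this is
\[
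\overline\Omega_1(x,\tx)=\omega(x^\top\tx),\qquad\omega(\rho):=\tfrac12\big(\hs(\rho)+\rho\,\hds(\rho)\big).
\]

\begin{theorem}\label{thm:res}
If $0<\alpha\le L^{-1/2}$ and $\tx\ne-x$, then
\[
\big|\overline\Omega_L(x,\tx)-\overline\Omega_1(x,\tx)\big|\le\frac{CL\alpha^2}{\sqrt{1+x^\top\tx}} .
\]
In particular the rate is $1/L$ for $\alpha=1/L$. At the remaining pair, with $\alpha=1/L$,
\[
\overline\Omega_L(x,-x)-\overline\Omega_1(x,-x)=-\frac{\sqrt2}{3\pi\sqrt L}+\cO(1/L).
\]
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:res}]
Up to an error $L\alpha^2$, the kernel is the average of the values $\omega(\rho_\ell)$, and $\rho_\ell$ moves by $\cO(L\alpha^2)$ in total. See Appendix~\ref{app:res}.
\end{proof}

\begin{rmk}
Theorem~6 of \cite{huang} asserts the rate $1/L$ whenever $x^\top\tx$ is bounded away from $1$. This allows $\tx=-x$, where the rate is false by the second formula. The proof given there needs $|x^\top\tx|$ to be bounded away from $1$. Theorem~\ref{thm:res} gives the asserted rate uniformly on that range, and at every pair for which it is true.
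\end{rmk}

The comparison drawn in \cite{huang} is unaffected. The FFNet limit takes one value on all pairs of distinct inputs, so kernel regression with it predicts one value at all unseen points. The ResNet limit $\omega(x^\top\tx)$ still varies with the angle.

\section{Discussion}

Lemma~\ref{lem:dual} uses nothing about the architecture except that the output vector is Gaussian and independent of the other weights. It matches the law of one norm at a time, and makes no claim about joint laws. This is enough because the target is deterministic, so two separate tail bounds can be combined.

The power of $L$ disappears from the width because the leading fluctuations of the layers are summed as a martingale. The power $\epsilon^{-4}$ remains, and comes from the square root in \eqref{eq:arccos}. Like the theorems of \cite{huang} that they reprove, our results concern the kernel at initialization.

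\appendix

\section{Proof of Theorem~\ref{thm:ntk}}\label{app:ntk}

\subsection{Notation and Main Idea}

Let $\xi=(W'_\ell,V'_\ell)_{\ell\le L}$ be a copy of $\theta$ independent of all the weights. Put $J_\ell=\partial x_\ell/\partial\theta$ and $y_\ell=J_\ell\,\xi/\kappa$. Differentiating \eqref{eq:resnet} gives $y_0=0$ and
\[
y_\ell=y_{\ell-1}+\frac1{m\sqrt L}\Big(V_\ell\big[\sigma'(W_\ell x_{\ell-1})\odot(\kappa W_\ell y_{\ell-1}+W'_\ell x_{\ell-1})\big]+V'_\ell\,\sigma(W_\ell x_{\ell-1})\Big).
\]
Collect the vectors into $X_\ell=[x_\ell,\tx_\ell]$, $Y_\ell=[y_\ell,\ty_\ell]$ and $Z_\ell=[X_\ell,Y_\ell]\in\RR^{m\times4}$, and put $U_\ell=[V_\ell,V'_\ell]$. The two recursions become
\[
Z_\ell=Z_{\ell-1}+\frac{U_\ell H_\ell}{\sqrt{Lm}},\qquad
H_\ell=\frac1{\sqrt m}\begin{pmatrix}\kappa\,\sigma(W_\ell X_{\ell-1})&\sigma'(W_\ell X_{\ell-1})\odot(\kappa W_\ell Y_{\ell-1}+W'_\ell X_{\ell-1})\\0&\sigma(W_\ell X_{\ell-1})\end{pmatrix}.
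\]
Here $(W_\ell,W'_\ell)$ is independent of $Z_{\ell-1}$, and $U_\ell$ is independent of $(Z_{\ell-1},H_\ell)$. The Gram matrix $G_\ell=Z_\ell^\top Z_\ell$ satisfies
\begin{equation}\label{eq:step}
G_\ell-G_{\ell-1}=\frac{(U_\ell H_\ell)^\top(U_\ell H_\ell)}{Lm}+\frac{N_\ell+N_\ell^\top}{\sqrt{Lm}},\qquad N_\ell:=Z_{\ell-1}^\top U_\ell H_\ell .
\end{equation}

We next define its deterministic counterpart. In this appendix, $K_\ell,k_\ell,p_\ell$ and $\Omega_L$ denote the $2\times2$ matrices of values of these kernels on $x,\tx$, and their products are entrywise. Put
\[
T_n=\frac1L\sum_{\ell=0}^{n-1}(k_\ell+p_\ell K_\ell)\prod_{i=\ell+1}^{n-1}(1+\alpha^2p_i),\qquad G^*_n=\diag(K_n,T_n)\in\RR^{4\times4}.
\]
Then $\Omega_L=\kappa^2T_L$ by \eqref{eq:resntk}, and
\begin{equation}\label{eq:target}
G^*_{\ell+1}-G^*_\ell=\frac1LF^*_\ell,\qquad F^*_\ell:=\diag\big(\kappa^2k_\ell,\ \kappa^2p_\ell T_\ell+p_\ell K_\ell+k_\ell\big).
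\end{equation}
Since $(1+\alpha^2)^L\le e$, the diagonal entries of $K_\ell$ lie in $[1,e]$ and $\|T_\ell\|_{\max}\le2e$ for $\ell\le L$.

We want to bound $\Delta_\ell=\|G_\ell-G^*_\ell\|_{\max}$. Let $d_\ell\le\Delta_\ell$ be the largest absolute entry in the first two rows of $G_\ell-G^*_\ell$, that is,
\[
d_\ell=\max\big\{\|X_\ell^\top X_\ell-K_\ell\|_{\max},\ \|X_\ell^\top Y_\ell\|_{\max}\big\}.
\]
The bounds on $K_\ell$ and $T_\ell$ show that
\begin{equation}\label{eq:bounded}
\Delta_\ell\le\tfrac12\quad\Longrightarrow\quad\|x_\ell\|^2,\|\tx_\ell\|^2\in[\tfrac12,4]\ \text{ and }\ \|y_\ell\|^2,\|\ty_\ell\|^2\le6 .
\end{equation}

\subsection{Lemmas}

We quote one concentration result, Bernstein's inequality for products of sub-Gaussian variables \cite[Lemma~2.7.7 and Corollary~2.8.3]{vershynin}.

\begin{lem}\label{lem:bern}
Let $r_1,\dots,r_m$ be i.i.d. Suppose that $r_1$ is a sum of at most two terms, each a product of two possibly dependent variables of sub-Gaussian norm at most $B$. For $0<s\le m$, with probability at least $1-2e^{-s}$,
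\[
\Big|\frac1m\sum_{i=1}^mr_i-\EE r_1\Big|\le CB^2\sqrt{s/m}.
\]
\end{lem}

The next Gaussian integral is known from the Hessian of the ReLU population loss; see, e.g., \cite{safran}. We include the computation.

\begin{lem}\label{lem:M}
For nonzero $a,b\in\RR^m$, $m\ge2$, let $M(a,b)=\EE[\sigma'(g^\top a)\sigma'(g^\top b)\,gg^\top]$. For every $w\in\RR^m$,
\[
\|M(a,b)w-p(a,b)w\|\le\frac{|a^\top w|}{\|a\|}+\frac{|b^\top w|}{\|b\|}.
\]
\end{lem}
\begin{proof}
We may take $a,b$ to be unit vectors, and choose coordinates in which they equal $\cos\frac\varphi2\,e_1\pm\sin\frac\varphi2\,e_2$. Write $(g_1,g_2)=r(\cos\psi,\sin\psi)$, where $\EE r^2=2$ and $\psi$ is uniform on $[-\pi,\pi]$ and independent of $r$. The factor $\sigma'(g^\top a)\sigma'(g^\top b)$ is almost surely $2$ if $|\psi|\le(\pi-\varphi)/2$, and $0$ otherwise. So $M(a,b)$ is diagonal by symmetry, and integrating $\cos^2\psi$ and $\sin^2\psi$ over this interval gives
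\[
M(a,b)=p(a,b)I+\frac{\sin\varphi}{\pi}\big(e_1e_1^\top-e_2e_2^\top\big).
\]
Now use $\sin\varphi\;e_1^\top w=\sin\frac\varphi2\,(a+b)^\top w$ and $\sin\varphi\;e_2^\top w=\cos\frac\varphi2\,(a-b)^\top w$.
\end{proof}

The last lemma compares the drift $F_\ell:=\EE[H_{\ell+1}^\top H_{\ell+1}\mid Z_\ell]$ with $F^*_\ell$.

\begin{lem}\label{lem:drift}
If $\Delta_\ell\le1/2$, then the first two rows of $F_\ell-F^*_\ell$ are $\cO(d_\ell)$, and the whole matrix is $\cO(\Delta_\ell+\sqrt{d_\ell})$.
\end{lem}
\begin{proof}
Fix $i,j\in\{1,2\}$. Let $a,b$ be columns $i,j$ of $X_\ell$, and let $u,w$ be columns $i,j$ of $Y_\ell$. Since $\sigma(z)=z\sigma'(z)$, and $W'_{\ell+1}$ is centered and independent of $W_{\ell+1}$,
\begin{align*}
(F_\ell)_{i,j}&=\kappa^2k(a,b),\\
(F_\ell)_{i,j+2}&=\kappa^2a^\top M(a,b)w,\\
(F_\ell)_{i+2,j+2}&=\kappa^2u^\top M(a,b)w+p(a,b)\,a^\top b+k(a,b).
\end{align*}
By \eqref{eq:bounded}, the product $\|a\|\|b\|$ and the cosine of the angle between $a$ and $b$ are within $\cO(d_\ell)$ of the values computed from $K_\ell$. The Lipschitz bound on $\hs$ and the first inequality of \eqref{eq:arccos} give
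\[
k(a,b)=(k_\ell)_{ij}+\cO(d_\ell),\qquad p(a,b)=(p_\ell)_{ij}+\cO(\sqrt{d_\ell}).
\]
Moreover $|a^\top w|,|b^\top w|\le d_\ell$, so Lemma~\ref{lem:M} and \eqref{eq:bounded} give
\[
a^\top M(a,b)w=\cO(d_\ell),\qquad u^\top M(a,b)w=p(a,b)\,u^\top w+\cO(d_\ell).
\]
Finally, $|a^\top b-(K_\ell)_{ij}|\le d_\ell$ and $|u^\top w-(T_\ell)_{ij}|\le\Delta_\ell$. Substitute these estimates and compare with \eqref{eq:target}, using $\kappa\le1$ and the symmetry of $F_\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ntk}}

\begin{proof}
Put $s=\log(256L/\delta)$ and $\eta=\sqrt{s/m}$. A large constant in the hypothesis on $m$ ensures $\eta\le c\epsilon^2$, with $c\le1$ as small as we wish. Let $\nu$ be the first index $\ell\le L$ with $\Delta_\ell>1/2$, and let $\nu=L$ if there is none. The event $\{\ell\le\nu\}$ is determined by $Z_0,\dots,Z_{\ell-1}$, and on it the bounds \eqref{eq:bounded} hold for $Z_{\ell-1}$.

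\medskip
\noindent\textbf{Step 1. The Noise.} We claim that, with probability at least $1-\delta/2$, we have $\Delta_0=\cO(\eta)$ and, for all $1\le\ell\le\nu$,
\[
\text{(a) }\ H_\ell^\top H_\ell=F_{\ell-1}+\cO(\eta),\qquad
\text{(b) }\ \frac{(U_\ell H_\ell)^\top(U_\ell H_\ell)}m=H_\ell^\top H_\ell+\cO(\eta),\qquad
\text{(c) }\ \sum_{j=1}^{\ell}\frac{N_j}{\sqrt{Lm}}=\cO(\eta).
\]
The bound on $\Delta_0$ is Lemma~\ref{lem:bern} applied to the rows of $A$.

For (a), condition on the layers before $\ell$, on the event $\{\ell\le\nu\}$. Each entry of $\sqrt mH_\ell$ is at most $\sqrt2$ times a centered Gaussian of variance at most $10$, in absolute value. So Lemma~\ref{lem:bern} applies to each entry of $H_\ell^\top H_\ell$, with one summand for each row of $[W_\ell,W'_\ell]$. The same bound gives $F_{\ell-1}=\cO(1)$, so (a) implies $\|H_\ell\|_F\le C_0$ for an absolute constant $C_0$. Let $E_\ell=\{\ell\le\nu,\ \|H_\ell\|_F\le C_0\}$.

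For (b), condition also on $W_\ell,W'_\ell$, which determines $E_\ell$. The rows of $U_\ell H_\ell$ are then i.i.d.\ $\mathcal N(0,H_\ell^\top H_\ell)$, so Lemma~\ref{lem:bern} applies on $E_\ell$.

For (c), note that under the same conditioning each entry of $\mathbb I_{E_\ell}N_\ell$ is a centered Gaussian of variance at most $6C_0^2$. By successive conditioning, each entry $Q$ of $\sum_{j\le\ell}\mathbb I_{E_j}N_j$ satisfies $\EE e^{\lambda Q}\le e^{3C_0^2L\lambda^2}$ for all real $\lambda$. Markov's inequality gives $|Q|\le C_0\sqrt{12Ls}$ with probability at least $1-2e^{-s}$.

We have excluded at most $16(3L+1)\le64L$ events, each of probability at most $2e^{-s}$, for a total of at most $\delta/2$. Outside them, (a) shows that $E_\ell$ holds for every $1\le\ell\le\nu$. Hence (b) and (c) hold as claimed.

\medskip
\noindent\textbf{Step 2. The Drift.} Work on the event of Step~1. Summing \eqref{eq:step} and \eqref{eq:target}, we get
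\[
G_n-G^*_n=\frac1L\sum_{\ell<n}(F_\ell-F^*_\ell)+\cO(\eta)\qquad(0\le n\le\nu).
\]
Lemma~\ref{lem:drift} applies to every term of the sum, so
\[
d_n\le C\eta+\frac CL\sum_{\ell<n}d_\ell,\qquad\Delta_n\le C\eta+\frac CL\sum_{\ell<n}\big(\Delta_\ell+\sqrt{d_\ell}\big).
\]
By induction, inequalities $z_n\le\beta+\frac CL\sum_{\ell<n}z_\ell$ with $\beta\ge0$ imply $z_n\le\beta(1+C/L)^n\le\beta e^C$ for $n\le L$ (Gronwall's lemma). We apply this first to $d_n$ and then to $\Delta_n$, and obtain
\begin{equation}\label{eq:final}
d_n\le C\eta,\qquad\Delta_n\le C\sqrt\eta\qquad(0\le n\le\nu).
\end{equation}
For $c$ small enough, $\Delta_\nu\le\epsilon<1/2$. By the definition of $\nu$, this forces $\nu=L$. Thus $\Delta_L\le\epsilon$ with probability at least $1-\delta/2$.

\medskip
\noindent\textbf{Step 3. Transfer to the Gradients.} Put $\tau_\pm=(T_L)_{11}+(T_L)_{22}\pm2(T_L)_{12}$. By Step~2, $\|y_L\pm\ty_L\|^2$ is within $4\epsilon$ of $\tau_\pm$ with probability at least $1-\delta/2$. The matrices $J_L\pm\tJ_L$ are independent of $v$ and $\xi$, and
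\[
\nabla_\theta f\pm\nabla_\theta\tf=(J_L\pm\tJ_L)^\top v,\qquad\kappa(y_L\pm\ty_L)=(J_L\pm\tJ_L)\,\xi .
\]
So Lemma~\ref{lem:dual} shows, for each sign separately, that
\[
\Big|\|\nabla_\theta f\pm\nabla_\theta\tf\|^2-\kappa^2\tau_\pm\Big|\le4\kappa^2\epsilon
\]
with probability at least $1-\delta/2$. Both inequalities hold with probability at least $1-\delta$. Subtracting and dividing by $4$ gives
\[
\big|\langle\nabla_\theta f,\nabla_\theta\tf\rangle-\kappa^2(T_L)_{12}\big|\le2\kappa^2\epsilon .
\]
Since $\kappa^2(T_L)_{12}=\Omega_L(x,\tx)$ and $\kappa^2=L\alpha^2$, this is the theorem.
\end{proof}

\begin{rmk}
To obtain \eqref{eq:final} with $\nu=L$, we only needed $\eta$ to be below an absolute constant. The bound on $d_n$ therefore also proves the Gaussian process estimate of \cite[Theorem~3]{huang}, at width $C\epsilon^{-2}\log(2L/\delta)$.
\end{rmk}

\section{Proof of Theorem~\ref{thm:ff}}\label{app:ff}

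\begin{proof}
If $x=\tx$, every summand of \eqref{eq:ffntk} equals $1$. Otherwise write $K^\ff_n=\cos\pi t_n$ with $t_n\in(0,1]$. Then $t_{n+1}=h(t_n)$, where $h$ is continuous, $0<h(t)<t$ by \eqref{eq:mono}, and
\[
\cos\pi h(t)=(1-t)\cos\pi t+\frac{\sin\pi t}{\pi}.
\]
Expanding both sides at $0$ gives $h(t)^2=t^2-\frac23t^3+\cO(t^4)$. Hence
\begin{equation}\label{eq:recip}
\frac3{h(t)}-\frac3t=1+\cO(t),
\end{equation}
first near $0$, and then on $(0,1]$ by continuity. The left side is positive and continuous on $(0,1]$ and tends to $1$ at $0$, so it is at least some $c>0$. It follows that $t_n\le C/(n+1)$. Summing \eqref{eq:recip} along the sequence now gives
\begin{equation}\label{eq:tn}
\frac3{t_n}-n=\frac3{t_0}+\cO(\log(2L))\qquad(0\le n\le L).
\end{equation}

By \eqref{eq:ffntk}, $\Omega^\ff_{n+1}=(1-t_n)(\Omega^\ff_n+\cos\pi t_n)$ with $\Omega^\ff_0=0$. In terms of $R_n=\Omega^\ff_n-n/4$, this reads
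\[
R_{n+1}=(1-t_n)R_n+t_n\left[\frac14\Big(\frac3{t_n}-n\Big)-\frac{1-(1-t_n)\cos\pi t_n}{t_n}\right].
\]
The last fraction lies in $[0,1+\pi]$. So by \eqref{eq:tn} the bracket is at most $C(\log(2L)+1/t_0)$ in absolute value. Since $R_0=0$ and $R_{n+1}$ is a convex combination of $R_n$ and the bracket, $|R_L|$ obeys the same bound. Divide by $L$ and use $\pi t_0\ge\|x-\tx\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:res}}\label{app:res}

\begin{proof}
As in \cite{huang}, we distribute the normalization over the factors of \eqref{eq:resntk}:
\begin{equation}\label{eq:avg}
\overline\Omega_L=\frac1L\sum_{\ell=0}^{L-1}\omega(\rho_\ell)\prod_{i=\ell+1}^{L-1}\frac{1+\alpha^2p_i}{1+\alpha^2}=\frac1L\sum_{\ell=0}^{L-1}\omega(\rho_\ell)+\cO(L\alpha^2).
\end{equation}
The second equality holds because $|\omega|\le1$ and each product lies in $[1-L\alpha^2,1]$. By \eqref{eq:rho} and \eqref{eq:mono}, for $\ell\le L$,
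\begin{equation}\label{eq:move}
\rho_{\ell+1}-\rho_\ell=\frac{\alpha^2}{1+\alpha^2}\big(\hs(\rho_\ell)-\rho_\ell\big),\qquad\text{so}\qquad0\le\rho_\ell-\rho_0\le L\alpha^2(1-\rho_0).
\end{equation}
If $\rho_0=1$, then $\rho_\ell=1$ for all $\ell$. If $|\rho_0|<1$, we use that $\omega(\cos\varphi)$ is a smooth function of $\varphi\in[0,\pi]$. The second inequality of \eqref{eq:arccos} then gives
\[
|\omega(\rho_\ell)-\omega(\rho_0)|\le\frac{CL\alpha^2(1-\rho_0)}{\sqrt{1-\rho_0^2}}\le\frac{\sqrt2\,CL\alpha^2}{\sqrt{1+\rho_0}}.
\]
In both cases \eqref{eq:avg} proves the first claim.

Now let $\rho_0=-1$ and $\alpha=1/L$. By \eqref{eq:move}, $1+\rho_\ell\le2/L$. Since $\hs(-1)=0$, we get $\hs(\rho_\ell)-\rho_\ell=1+\cO(1/L)$, and so $1+\rho_\ell=\ell L^{-2}(1+\cO(1/L))$. The formulas for $\hs$ and $\hds$ give $\omega(-1+z)=-\sqrt{2z}/(2\pi)+\cO(z)$ for $0\le z\le2$. Therefore $\overline\Omega_1(x,-x)=0$, while \eqref{eq:avg} yields
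\[
\overline\Omega_L(x,-x)=-\frac{\sqrt2}{2\pi L^2}\sum_{\ell=0}^{L-1}\sqrt\ell+\cO(1/L)=-\frac{\sqrt2}{3\pi\sqrt L}+\cO(1/L).\qedhere
\]
\end{proof}

\end{document}
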